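# The Proximal Point Algorithm with Errors and without Solutions: An Exact Residual Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the residuals of the proximal point algorithm for a maximal monotone operator in a Hilbert space. The estimates of Brézis and Lions, of Dong, and of Gu and Yang require exact steps and a zero of the operator. We replace the zero by an arbitrary point of the graph, and we allow errors whose tolerances, divided by the squared regularization parameters, are nonincreasing. In this setting we determine the exact worst-case residual, in dimension at least two, for all positive parameters and every number of steps. Planar rotations are extremal, and the condition on the tolerances cannot be omitted. We also extend Dong's little-o estimate to every operator whose range has an element of least norm, provided that the tolerances are moreover summable and the squared parameters are not.

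**Keywords** Monotone operator · Proximal point algorithm · Inexact iteration · Inconsistent problem · Rate of convergence

## 1 Introduction

Let $A$ be a maximal monotone operator in a real Hilbert space. This paper is about how small the proximal point algorithm can make an element of $A(x)$. The question makes sense whether or not $0\in A(x)$ has a solution, and whether or not the subproblems are solved exactly.

The algorithm is due to Martinet [1] and Rockafellar [2]. Write $\delta_k^2$ for the sum of the squares of the first $k$ regularization parameters. When $A$ has a zero, Brézis and Lions [3] bounded the $k$th residual by a multiple of $1/\delta_k$. Dong [4, Theorem 3.1] obtained $o(1/\delta_k)$ when $\delta_k\to\infty$ and the iterates converge strongly, and he later removed the strong convergence assumption [5]. Combettes and Madariaga [6] have recently proved rates of this type for a stochastic inexact version. For exact steps with a constant parameter, Gu and Yang [7] found the best constant in the Brézis–Lions bound. All these estimates use a zero of $A$.

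Without a zero, the natural limit of the residuals is the element of least norm in the closure of the range of $A$. This line of work goes back to Pazy [8] and Bruck and Reich [9], and Park and Ryu [10] supplied rates for fixed-point iterations. Upper bounds for the residuals of inexact Krasnosel'skii–Mann iterations were given by Bravo, Cominetti and Pavez-Signé [11]. To our knowledge, the exact worst case has not been determined either for a reference point that is not a zero or for steps with absolute errors.

We settle both cases with one formula (Theorem 3.1), assuming that the ratios $\eta_j/\lambda_j^2$ of tolerances to squared parameters are nonincreasing. This assumption covers exact steps with arbitrary parameters. It also covers nonincreasing tolerances with nondecreasing parameters. A convenient consequence is that the residual $w^k\in A(x^k)$ satisfies

$$
\|w^k\|^2\le \|q\|^2+\frac{\big(\|x^0-p\|+\eta_1+\dots+\eta_k\big)^2}{\lambda_1^2+\dots+\lambda_k^2}\qquad\text{whenever } q\in A(p). \tag{1}
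$$

For $q\neq0$ and exact steps, (1) bounds $\|w^k\|-\|q\|$ by $O(1/\delta_k^2)$, with an asymptotically optimal constant. The method of [10] gives $O(1/\delta_k)$. Our proof compares each iterate with a weighted average of $(p,q)$ and all earlier points of the graph, with weights read off from an extremal rotation.

Section 2 recalls the known estimates and proves three lemmas. Section 3 contains the exact bound, its asymptotic consequences, and an application to $\epsilon$-approximate solutions. Section 4 concludes.

## 2 Preliminary Results

Throughout, $H$ is a real Hilbert space, and $|x-U|$ is the distance from a point $x$ to a set $U$. We identify an operator with its graph, so $(x,w)\in A$ means $w\in A(x)$.

**Definition 2.1** An operator $A:H\rightrightarrows H$ is *monotone* if $\langle x-x',w-w'\rangle\ge0$ for all $(x,w),(x',w')\in A$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

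For maximal monotone $A$, each resolvent $(I+\lambda A)^{-1}$ with $\lambda>0$ is everywhere defined and firmly nonexpansive, and the closure of $\operatorname{ran}A$ is convex [12]. Let $v$ be the element of least norm in this closure. Then

$$
\langle v,w-v\rangle\ge0,\qquad \|w-v\|^2\le\|w\|^2-\|v\|^2\qquad (w\in\operatorname{ran}A). \tag{2}
$$

Given $x^0\in H$, parameters $\lambda_k>0$ and tolerances $\eta_k\ge0$, the algorithm generates points with

$$
x^k+\lambda_kw^k=x^{k-1}+\xi^k,\qquad w^k\in A(x^k),\qquad \|\xi^k\|\le\eta_k,\qquad k=1,2,\dots \tag{3}
$$

The error is measured as in criterion (A′) of [2], but we do not require it to be summable. The iteration is *exact* if all $\eta_k=0$. Our $\lambda_k$ is the $\lambda_{k-1}$ of [4]. Note that $|A(x^k)-0|\le\|w^k\|$. We put

$$
\delta_k:=\Big(\sum_{j=1}^k\lambda_j^2\Big)^{1/2},\qquad E_k:=\sum_{j=1}^k\eta_j ,
$$

and we shall use the condition

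$$
\eta_1/\lambda_1^2\ \ge\ \eta_2/\lambda_2^2\ \ge\ \cdots. \tag{T}
$$

The following known estimates serve only for comparison.

**Proposition 2.1** *Let $A$ be maximal monotone and let the iteration be exact. If $A^{-1}(0)\ne\emptyset$ and $d_k:=|x^k-A^{-1}(0)|$, then*

$$
\delta_k^2\|w^k\|^2\le d_0^2, \tag{4}
$$

$$
\limsup_{k\to\infty}\delta_k^2\|w^k\|^2\le 2d_0\lim_{k\to\infty}d_k\qquad\text{if }\delta_k\to\infty, \tag{5}
$$

$$
\|w^k\|^2\le\Big(1-\frac1k\Big)^{k-1}\frac{d_0^2}{k\lambda^2}\qquad\text{if }\lambda_j\equiv\lambda,\ k\ge2. \tag{6}
$$

*Whether or not $A$ has a zero, every $(p,q)\in A$ satisfies*

$$
\|w^k\|\le\|q\|+\|x^0-p\|/\delta_k . \tag{7}
$$

Estimates (4), (5) and (6) come from [3], [4] and [7], respectively. By [5], the left side of (5) is in fact zero.

Estimate (7) is what the comparison of two orbits, used in [10], yields in this setting. Indeed, let $\tilde w^j$ be the residuals of the exact orbit starting at $p$. Firm nonexpansiveness gives $\sum_j\lambda_j^2\|w^j-\tilde w^j\|^2\le\|x^0-p\|^2$, while $\|\tilde w^j\|\le\|q\|$ and $\|w^j\|$ is nonincreasing.

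We now set up the quantity that our proof propagates. Let $A$ be monotone, and let $\mu$ be a finitely supported probability measure on its graph. Denote its mean by $(y,z)$, and put

$$
M:=\frac12\iint\langle x'-x'',w'-w''\rangle\,d\mu(x',w')\,d\mu(x'',w'')\ \ge0 .
$$

Expanding the inner products shows that, for every $(x,w)\in A$,

$$
\langle x-y,w-z\rangle+M=\int\langle x-x',w-w'\rangle\,d\mu(x',w')\ \ge0. \tag{8}
$$

This is the transportation formula of Burachik, Sagastizábal and Svaiter [13].

Call a matrix $G=\begin{pmatrix}\alpha&-s\\-s&b\end{pmatrix}$ *admissible* if it is positive definite and $s\ge0$. The quadratic form of $G^{-1}$ on $H\times H$ is

$$
\Psi_G(z,u):=\frac{b\|z\|^2+2s\langle z,u\rangle+\alpha\|u\|^2}{\alpha b-s^2}
=\frac{\|z\|^2}{\alpha}+\frac{\|u+sz/\alpha\|^2}{b-s^2/\alpha}. \tag{9}
$$

Set

$$
\Phi(x;\mu,G):=\Psi_G(z,x-y)+\frac{2M}{s+\sqrt{\alpha b}} .
$$

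**Definition 2.2** A point $x\in H$ has an *$(F,b)$-certificate* if $\Phi(x;\mu,G)\le F$ for some $\mu$ as above and some admissible $G$ with trace $F$ and lower right entry $b$.

The first lemma describes the effect of an error.

**Lemma 2.1** *If $x$ has an $(F,b)$-certificate and $\|\xi\|\le\eta$, then $x+\xi$ has an $(F+\eta,b+\eta)$-certificate.*

*Proof* We may assume $\eta>0$. Keep $\mu$, $\alpha$ and $s$, and replace $b$ by $b+\eta$. The term containing $M$ does not increase. With $f:=x-y+sz/\alpha$ and $V:=b-s^2/\alpha>0$, the Cauchy–Schwarz inequality gives

$$
\frac{\|f+\xi\|^2}{V+\eta}\le\frac{\|f\|^2}{V}+\frac{\|\xi\|^2}{\eta}\le\frac{\|f\|^2}{V}+\eta .
$$

By (9), $\Phi$ increases by at most $\eta$. □

The second lemma describes the effect of a proximal step. It is the core of the paper.

**Lemma 2.2** *Let $A$ be monotone and let $x$ have an $(F,b)$-certificate. Suppose that $x=x_++\lambda w$, where $(x_+,w)\in A$ and $\lambda>0$. Put*

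$$
c:=(1+\lambda^2)^{-1/2},\qquad \hat F:=cF,\qquad \hat b:=c\,(b-\lambda^2c^2F). \tag{10}
$$

*If $\hat b>0$, then $x_+$ has an $(\hat F,\hat b)$-certificate. If $\hat b=0$, then $\|w\|\le\hat F$.*

*Proof* The function $\Phi$ is homogeneous of degree $-1$ in $G$. Divide the matrix of the certificate by $F$, and write $b$ again for its lower right entry. Then

$$
G=\begin{pmatrix}1-b&-s\\-s&b\end{pmatrix},\qquad \Phi(x;\mu,G)\le F^2,\qquad b_+:=\frac{\hat b}{\hat F}=b-\frac{\lambda^2}{1+\lambda^2}\ge0 .
$$

Define

$$
N:=b+\lambda s,\qquad \ell:=s+\lambda(1-b),\qquad \theta:=b_+/N\in[0,1),\qquad s_+:=\theta\ell,
$$

$$
G_+:=\begin{pmatrix}1-b_+&-s_+\\-s_+&b_+\end{pmatrix}.
$$

Let $\mu_+$ be $\theta\mu$ plus an atom of mass $1-\theta$ at $(x_+,w)$. If $b_+>0$, we shall show that $G_+$ is admissible and that

$$
(1+\lambda^2)\,\Phi(x_+;\mu_+,G_+)\le\Phi(x;\mu,G). \tag{11}
$$

Then $\mu_+$ and $\hat FG_+$ form the required certificate. If $b_+=0$, we shall prove (11) with $\|w\|^2$ in place of $\Phi(x_+;\mu_+,G_+)$, which gives $\|w\|\le\hat F$. In that case we agree that $\Psi_{G_+}(z,u):=\|z\|^2$.

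*Step 1: admissibility.* Direct expansion gives

$$
N-\lambda\ell=(1+\lambda^2)b_+,\qquad N+\lambda\ell-N^2-\ell^2=(1+\lambda^2)\det G>0. \tag{12}
$$

If $b_+>0$, it follows that

$$
b_+(N^2+\ell^2)<b_+(N+\lambda\ell)=\frac{N^2-\lambda^2\ell^2}{1+\lambda^2}<N^2 .
$$

Hence $\det G_+=b_+-b_+^2(N^2+\ell^2)/N^2>0$, and $G_+$ is admissible. In both cases, the first identity in (12) yields

$$
(1+\lambda^2)\theta=1-\frac{\lambda\ell}{N},\qquad (1+\lambda^2)(1-\theta)=\lambda^2+\frac{\lambda\ell}{N}. \tag{13}
$$

*Step 2: a quadratic inequality.* We claim that, for arbitrary vectors $z,u,w\in H$,

$$
Q(z,u,w):=\Psi_G(z,u+\lambda w)-(1+\lambda^2)\Psi_{G_+}\big(\theta z+(1-\theta)w,\theta u\big)-\frac{2\lambda}{N}\langle u,w-z\rangle\ \ge0. \tag{14}
$$

The form $Q$ has a real symmetric $3\times3$ coefficient matrix $S$, and it suffices to prove that $S$ is positive semidefinite. With $\mathrm i$ the imaginary unit, consider the complex numbers

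$$
u_*:=N-\mathrm i\ell,\qquad w_*:=\mathrm i,\qquad z_*:=\mathrm i(1-u_*).
$$

They satisfy $w_*-z_*=\ell+\mathrm iN$ and

$$
\binom{z_*}{u_*+\lambda w_*}=(1+\mathrm i\lambda)\,G\binom{\mathrm i}{1},\qquad
\binom{\theta z_*+(1-\theta)w_*}{\theta u_*}=G_+\binom{\mathrm i}{1}.
$$

Since $\Psi_G$ and $\Psi_{G_+}$ are the forms of the inverse matrices, the three entries of $S(z_*,u_*,w_*)^{\mathsf T}$ are

$$
\begin{aligned}
&\mathrm i(1+\mathrm i\lambda)-\mathrm i(1+\lambda^2)\theta+\frac\lambda N(N-\mathrm i\ell),\\
&(1+\mathrm i\lambda)-(1+\lambda^2)\theta-\frac\lambda N(\ell+\mathrm iN),\\
&\lambda(1+\mathrm i\lambda)-\mathrm i(1+\lambda^2)(1-\theta)-\frac\lambda N(N-\mathrm i\ell).
\end{aligned}
$$

These expressions are also valid when $b_+=0$, because then $\theta=0$ and the middle term of $Q$ is $-(1+\lambda^2)\|w\|^2$. All three vanish by (13).

The real and imaginary parts of $(z_*,u_*,w_*)$ are linearly independent, since their last two coordinates are $(N,0)$ and $(-\ell,1)$. Thus $S$ has rank at most one. Moreover, for scalar arguments,

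$$
Q(1-\theta,0,-\theta)=\Psi_G(1-\theta,-\lambda\theta)>0 .
$$

So $S$ is positive semidefinite, and (14) holds.

*Step 3: the terms containing $M$.* Let $(y,z)$ be the mean of $\mu$, and put

$$
u:=x_+-y,\qquad P:=\langle u,w-z\rangle,\qquad t:=\sqrt{(1-b)/b}.
$$

Then $\sqrt{(1-b)b}=bt$ and $(1+\lambda^2)b_+=b(1-\lambda^2t^2)$. In particular $\lambda t\le1$. Since $M\ge0$, and $P+M\ge0$ by (8),

$$
R:=\frac{M}{s+bt}+\frac\lambda NP=\frac{b(1-\lambda t)}{N(s+bt)}\,M+\frac\lambda N(P+M)\ \ge0. \tag{15}
$$

Let $(y_+,z_+)$ be the mean of $\mu_+$. We have $x-y=u+\lambda w$, $\ x_+-y_+=\theta u$ and $z_+=\theta z+(1-\theta)w$. Therefore (14) reads

$$
(1+\lambda^2)\Psi_{G_+}(z_+,x_+-y_+)+2R\le\Phi(x;\mu,G). \tag{16}
$$

If $b_+=0$, then $z_+=w$, and (15) and (16) finish the proof.

Let $b_+>0$ and $t_+:=\sqrt{(1-b_+)/b_+}$. From $b_+<b$ and $b_+<1/(1+\lambda^2)$ we obtain $t_+>t$ and $t_+>\lambda$. The definition of $M$ and (8) give

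$$
M_+=\theta^2M+\theta(1-\theta)(P+M).
$$

Also $s_++b_+t_+=\theta(\ell+t_+N)$. Using (13), we find

$$
\frac{(1+\lambda^2)M_+}{s_++b_+t_+}
=\frac{b(1-\lambda^2t^2)}{N(\ell+t_+N)}\,M+\frac{\lambda(\ell+\lambda N)}{N(\ell+t_+N)}\,(P+M).
$$

In the first fraction on the right, use $\ell+t_+N\ge\ell+tN=(1+\lambda t)(s+bt)$. In the second, use $\ell+t_+N\ge\ell+\lambda N$. By (15), the right side is then at most $R$. Together with (16), this proves (11). □

The last lemma provides a scale at which Lemma 2.2 can be applied $k$ times in succession.

**Lemma 2.3** *Let $a>0$ and $\beta_1,\dots,\beta_k>0$, with $\beta_j/\lambda_j^2$ nonincreasing. For $\omega\ge0$ define*

$$
F_0(\omega):=a,\qquad F_j(\omega):=\frac{F_{j-1}(\omega)+\omega\beta_j}{\sqrt{1+\lambda_j^2\omega^2}}\quad(1\le j\le k). \tag{17}
$$

*Then there is $\omega>0$ such that $F_k'(\omega)=0$ and $F_j'(\omega)>0$ for $1\le j<k$.*

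*Proof* By induction, $F_j(\omega)\to\beta_j/\lambda_j$ as $\omega\to\infty$, for each $j\ge1$. Hence $F_{k-1}$ has a finite limit $L>0$, also when $k=1$, and

$$
F_k(\omega)=\frac{\beta_k}{\lambda_k}+\frac{L+o(1)}{\lambda_k\omega}.
$$

Thus $F_k$ eventually exceeds its limit, so $F_k'$ is negative somewhere. As $F_k'(0)=\sum_j\beta_j>0$, we can fix $\omega>0$ with $F_k'(\omega)=0$.

At this point put $c_j:=(1+\lambda_j^2\omega^2)^{-1/2}$. Differentiating (17) gives

$$
F_j'=c_j\,(F_{j-1}'+\tau_j),\qquad \tau_j:=c_j^2\big(\beta_j-\lambda_j^2\omega F_{j-1}\big). \tag{18}
$$

If $\tau_j\le0$ and $j<k$, then

$$
\omega F_j\ge c_j\,\frac{\beta_j}{\lambda_j^2}\,(1+\lambda_j^2\omega^2)>\frac{\beta_j}{\lambda_j^2}\ge\frac{\beta_{j+1}}{\lambda_{j+1}^2},
$$

and so $\tau_{j+1}<0$.

Now suppose that $F_j'\le0$ for some $1\le j<k$. Since $F_0'=0$, (18) shows that one of $\tau_1,\dots,\tau_j$ is nonpositive. Then $\tau_{j+1},\dots,\tau_k$ are all negative, and (18) gives $F_k'<0$. This is a contradiction. □

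## 3 Main Results

We first prove the exact bound. We then derive (1) and the asymptotic rates, and finally count the iterations needed for an approximate solution.

For $a,d\ge0$ define

$$
B_k(a,d):=\sup_{\omega>0}\left\{\frac{a+\omega d}{\prod_{l=1}^k\sqrt{1+\lambda_l^2\omega^2}}+\sum_{j=1}^k\frac{\omega\eta_j}{\prod_{l=j}^k\sqrt{1+\lambda_l^2\omega^2}}\right\}. \tag{19}
$$

**Theorem 3.1** *Let $A$ be maximal monotone, let $\{(x^k,w^k)\}$ satisfy (3), and assume (T). Then, for every $k\ge1$ and every $(p,q)\in A$,*

$$
|A(x^k)-0|\le\|w^k\|\le B_k\big(\|q\|,\|x^0-p\|\big). \tag{20}
$$

*The bound is exact if $\dim H\ge2$. Namely, fix $k$, the parameters, tolerances satisfying (T), and $a,d\ge0$. Then $B_k(a,d)$ is the supremum of $|A(x^k)-0|$ over all maximal monotone $A$ and all sequences (3) for which some $(p,q)\in A$ has $\|q\|=a$ and $\|x^0-p\|=d$.*

*Proof* Fix $\rho>0$ and put

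$$
a:=\|q\|+\rho,\qquad \beta_1:=\|x^0-p\|+\eta_1+\rho\lambda_1^2,\qquad \beta_j:=\eta_j+\rho\lambda_j^2\quad(j\ge2).
$$

By (T), Lemma 2.3 applies. Take the $\omega$ it provides, and write $F_j:=F_j(\omega)$ and $b_j:=\omega F_j'(\omega)$. Then $b_0=b_k=0$ and $b_j>0$ for $1\le j<k$. With $c_j$ as in (18),

$$
F_j=c_j(F_{j-1}+\omega\beta_j),\qquad
b_j=c_j\big[b_{j-1}+\omega\beta_j-(\omega\lambda_j)^2c_j^2(F_{j-1}+\omega\beta_j)\big]. \tag{21}
$$

We use certificates for the monotone operator $\{(\omega x,w):(x,w)\in A\}$. We claim that, for $1\le j\le k$, the point

$$
\omega(x^{j-1}+\xi^j)=\omega x^j+(\omega\lambda_j)w^j
$$

has an $(F_{j-1}+\omega\beta_j,\ b_{j-1}+\omega\beta_j)$-certificate.

For $j=1$, take the unit mass at $(\omega p,q)$ and $G=\operatorname{diag}(a,\omega\beta_1)$. Then $M=0$ and

$$
\Phi=\frac{\|q\|^2}{a}+\frac{\omega^2\|x^0+\xi^1-p\|^2}{\omega\beta_1}\le a+\omega\beta_1 .
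$$

Suppose that the claim holds for some $j<k$, and apply Lemma 2.2 with $\lambda=\omega\lambda_j$. By (21), the numbers in (10) are $F_j$ and $b_j>0$. Hence $\omega x^j$ has an $(F_j,b_j)$-certificate. Since $\|\omega\xi^{j+1}\|\le\omega\beta_{j+1}$, Lemma 2.1 gives the claim for $j+1$.

At $j=k$ we have $b_k=0$, so the second assertion of Lemma 2.2 yields $\|w^k\|\le F_k$. Put

$$
r_j:=\prod_{l=j}^k(1+\lambda_l^2\omega^2)^{-1/2}.
$$

Unrolling (17), and using $r_1\le1$ and $\omega r_j\le1/\lambda_k$, we get

$$
F_k=ar_1+\omega\sum_{j=1}^k\beta_jr_j\le B_k\big(\|q\|,\|x^0-p\|\big)+\rho\,(1+\delta_k^2/\lambda_k).
$$

Letting $\rho\downarrow0$ proves (20).

For exactness, let $a,d\ge0$ and $\omega>0$ be arbitrary. Identify a plane in $H$ with $\mathbb C$. Let $A$ be the linear operator equal to $x\mapsto\mathrm i\omega x$ on this plane and to zero on its orthogonal complement. It is bounded and skew, hence maximal monotone. Take

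$$
p=a/\omega,\qquad q=\mathrm ia,\qquad x^0=a/\omega+d .
$$

Let $\xi^j$ have length $\eta_j$ and the direction of $x^{j-1}$, or any direction in the plane if $x^{j-1}=0$. Then

$$
\|x^j\|=\frac{\|x^{j-1}\|+\eta_j}{\sqrt{1+\lambda_j^2\omega^2}} .
$$

Thus $|A(x^k)-0|=\omega\|x^k\|$ equals the expression in braces in (19). □

For $q=0$, exact steps, $\lambda_j\equiv\lambda$ and $k\ge2$, the supremum in (19) is attained at $\lambda^2\omega^2=1/(k-1)$. In this special case (20) is the Gu–Yang bound (6). The main content of Theorem 3.1 is that rotations remain extremal when $q\ne0$ and when errors are present.

**Corollary 3.1** *Assume (T), and let $D:=d+E_k$. Then*

$$
e^{-1}\Big(a+\frac D{\delta_k}\Big)^2\le B_k(a,d)^2\le a^2+\frac{D^2}{\delta_k^2}. \tag{22}
$$

*In particular, (1) holds. If $a>0$ and $\chi:=D^2/(a\delta_k)^2$, then also*

$$
B_k(a,d)^2\ge a^2(1+\chi)^2e^{-\chi}. \tag{23}
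$$

*Proof* Fix $\omega>0$, define $r_j$ as above, and put $r_{k+1}:=1$. Let $\beta_1:=d+\eta_1$ and $\beta_j:=\eta_j$ for $j\ge2$. The expression in (19) is $ar_1+\omega\sum_j\beta_jr_j$.

The ratios $\beta_j/\lambda_j^2$ are nonincreasing and the $r_j$ are increasing. Chebyshev's sum inequality with weights $\lambda_j^2$, followed by the Cauchy–Schwarz inequality, gives

$$
\omega\sum_j\beta_jr_j\le\frac{D\omega}{\delta_k^2}\sum_j\lambda_j^2r_j\le\frac D{\delta_k}\Big(\sum_j\omega^2\lambda_j^2r_j^2\Big)^{1/2}=\frac D{\delta_k}\sqrt{1-r_1^2}.
$$

The last step uses $\omega^2\lambda_j^2r_j^2=r_{j+1}^2-r_j^2$. One more application of Cauchy–Schwarz proves the upper bound in (22).

For the lower bounds, note that $r_j\ge r_1\ge\exp(-\omega^2\delta_k^2/2)$. Hence

$$
B_k(a,d)^2\ge(a+\omega D)^2\exp(-\omega^2\delta_k^2)\qquad(\omega\ge0).
$$

Take $\omega=1/\delta_k$ for (22), and $\omega=D/(a\delta_k^2)$ for (23). □

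With $q=0$ and exact steps, (1) is the Brézis–Lions bound (4). With $q\ne0$, it removes from the square of (7) the term $2\|q\|\|x^0-p\|/\delta_k$, which is the leading part of the excess over $\|q\|^2$. What remains cannot be reduced: for fixed $a>0$, (22) and (23) give

$$
B_k(a,d)^2=a^2+\frac{D^2}{\delta_k^2}+O\Big(\frac{D^4}{\delta_k^4}\Big)\qquad\text{as }D/\delta_k\to0. \tag{24}
$$

**Remark 3.1** Inequality (1) has a classical counterpart in convex minimization. The gradient flow of a closed proper convex function $f$ satisfies

$$
|\partial f(x(t))-0|^2\le|\partial f(p)-0|^2+\|x(0)-p\|^2/t^2 .
$$

This is the regularizing effect of Brézis [12], in the form given in [14, Chap. 4]. It fails for flows of general monotone operators, as rotations show. By (1), the exact proximal point algorithm has this property for every maximal monotone operator, with $\delta_k$ in the role of time.

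**Remark 3.2** Condition (T) cannot be omitted from Theorem 3.1. Take $(\lambda_1,\lambda_2,\lambda_3)=(1,1,\frac14)$ and $(\eta_1,\eta_2,\eta_3)=(0,0,\frac14)$. For $a=0$ and $d=1$, the expression in (19) is

$$
\frac{g+\omega/4}{\sqrt{1+\omega^2/16}},\qquad g:=\frac{\omega}{1+\omega^2}.
$$

It is at most $1$ for $\omega\le2$. For $\omega\ge2$ it is at most $\sqrt{1+g^2}$, where $g\le2/5$. Hence $B_3(0,1)^2\le1+4/25$.

On $\mathbb C\times\mathbb R$, let $A$ be the product of $x\mapsto\mathrm ix$ and the normal cone operator of $\{0\}$. With $p=q=0$, $x^0=(1,0)$ and $\xi^3=(0,\frac14)$, we obtain the larger value $\|w^3\|^2=1+4/17$.

We next extend the asymptotic estimate (5). Recall that $v$ is the element of least norm in the closure of $\operatorname{ran}A$.

**Theorem 3.2** *Let $A$ be maximal monotone, let $\{(x^k,w^k)\}$ satisfy (3), and assume (T) and $\delta_k\to\infty$. Put $\gamma_k:=\|w^k\|^2-\|v\|^2$.*

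(i) *For every $k\ge1$,*

$$
\|w^k-v\|^2\le\gamma_k\le\inf_{(p,q)\in A}\Big\{\|q\|^2-\|v\|^2+\frac{(\|x^0-p\|+E_k)^2}{\delta_k^2}\Big\}. \tag{25}
$$

*In particular, $w^k\to v$ strongly if $E_k=o(\delta_k)$.*

(ii) *If $v\in\operatorname{ran}A$ and $E:=\sum_j\eta_j<\infty$, then $\delta_k^2\gamma_k\to0$. Consequently,*

$$
\|w^k-v\|=o(1/\delta_k),\qquad 0\le|A(x^k)-0|^2-\|v\|^2=o(1/\delta_k^2).
$$

*Proof* Inequality (25) follows from (2) and (1). If $E_k=o(\delta_k)$, it gives $\limsup_k\gamma_k\le\|q\|^2-\|v\|^2$ for every $q\in\operatorname{ran}A$. Hence $\gamma_k\to0$, which proves (i).

For (ii), take $p$ with $v\in A(p)$. Put $\sigma_k:=\sum_{j\le k}\lambda_j$ and $y^k:=x^k-p+\sigma_kv$. Then

$$
y^{k-1}+\xi^k=y^k+\lambda_k(w^k-v).
$$

Monotonicity and (2) give

$$
\langle y^k,w^k-v\rangle\ge\sigma_k\langle v,w^k-v\rangle\ge\lambda_k\langle v,w^k-v\rangle .
$$

Since $\gamma_k=\|w^k-v\|^2+2\langle v,w^k-v\rangle$, it follows that

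$$
\|y^k\|^2+\lambda_k^2\gamma_k\le(\|y^{k-1}\|+\eta_k)^2 .
$$

Thus $\|y^k\|\le\|y^0\|+E$, and summation gives $\sum_k\lambda_k^2\gamma_k<\infty$.

Because of the errors, $\gamma_k$ need not be monotone. For $1\le m<k$, apply (1) to the iteration started at $x^m$, with $(p,q)$ replaced by $(x^m,w^m)$. Condition (T) implies $(E_k-E_m)/(\delta_k^2-\delta_m^2)\le E_k/\delta_k^2$. Therefore

$$
\gamma_k\le\gamma_m+\frac{(E_k-E_m)^2}{\delta_k^2-\delta_m^2}\le\gamma_m+\frac{E(E-E_m)}{\delta_k^2}.
$$

The resulting bound is trivially true for $m=k$ as well. Fix $n\ge1$, multiply by $\lambda_m^2$, and sum over $n<m\le k$:

$$
(\delta_k^2-\delta_n^2)\,\gamma_k\le\sum_{m>n}\lambda_m^2\gamma_m+E(E-E_n).
$$

As $\delta_k\to\infty$, the right side bounds $\limsup_k\delta_k^2\gamma_k$. It tends to zero as $n\to\infty$. The last assertions follow from (2) and $\|v\|\le|A(x^k)-0|\le\|w^k\|$. □

If $A$ has a zero and the steps are exact, part (ii) is the result of [5], and it implies (5). Part (i) also admits nonsummable errors. For a constant parameter, any nonincreasing tolerances with $\eta_k=o(k^{-1/2})$ give $w^k\to v$.

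**Remark 3.3** When $v\notin\operatorname{ran}A$, the bound (25) can be asymptotically attained by one fixed operator. Let $\nu$ be the probability measure on $(0,1/e]$ with $\nu((0,t])=1/\log(1/t)$. On $L^2(\nu;\mathbb C)$, regarded as a real Hilbert space, put

$$
A(x)(t):=\mathrm it\,x(t)+1 .
$$

Take $x^0=0$, exact steps, and any parameters with $\delta_k\to\infty$. Then $w^k(t)=\prod_{j\le k}(1+\mathrm i\lambda_jt)^{-1}$. Pointwise minimization over $p$ in (1) gives

$$
\int e^{-\delta_k^2t^2}d\nu\le\|w^k\|^2\le\inf_p\Big\{\|A(p)\|^2+\frac{\|p\|^2}{\delta_k^2}\Big\}=\int\frac{d\nu}{1+\delta_k^2t^2}.
$$

Let $L:=\log\delta_k$, with $k$ large. The left side is at least $e^{-1/L^2}\nu((0,1/(L\delta_k)])$, and the right side is at most $\nu((0,L/\delta_k])+1/L^2$. Both quantities are $(1+o(1))/L$.

Hence $v=0$, and the ratio of the outer members of (25) tends to one. Since $\gamma_k\sim1/\log\delta_k$, the assumption $v\in\operatorname{ran}A$ in part (ii) cannot be dropped.

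Every firmly nonexpansive map $T:H\to H$ is the resolvent of the maximal monotone operator $T^{-1}-I$. This includes the Douglas–Rachford map [15]. Taking $(p,q)=(Ty,y-Ty)$ in (1), with $\lambda_j=1$ and $\eta_j=0$, gives the following estimate.

**Corollary 3.2** *Let $T:H\to H$ be firmly nonexpansive, with or without fixed points. For all $x,y\in H$ and $k\ge1$,*

$$
\|T^{k-1}x-T^kx\|^2\le\|y-Ty\|^2+\frac{\|x-Ty\|^2}{k}.
$$

We finish with the question on approximate solutions treated in [4]. Call $x$ an *$\epsilon$-approximate solution* if $|A(x)-0|\le\epsilon$. Suppose we know only that an $a$-approximate solution lies within distance $d>0$ of $x^0$, where $0<a<\epsilon$.

By Theorem 3.1, under (T) and in dimension at least two, $x^k$ is guaranteed to be an $\epsilon$-approximate solution if and only if $B_k(a,d)\le\epsilon$. For exact steps with a constant parameter $\lambda$, (22) shows that

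$$
k\ge\frac{d^2}{\lambda^2(\epsilon^2-a^2)}
$$

iterations suffice. By (24), this count is asymptotically exact as $\epsilon\downarrow a$. Estimate (7) requires $d^2/(\lambda^2(\epsilon-a)^2)$ iterations, which is larger by the unbounded factor $(\epsilon+a)/(\epsilon-a)$.

## 4 Conclusions

Under condition (T), we have found the exact worst-case residual of the inexact proximal point algorithm relative to an arbitrary point of the graph. It is the solution of a maximization problem in one variable, the frequency of a planar rotation. The formula contains the bounds of Brézis–Lions and Gu–Yang. It also leads to a version of Dong's asymptotic estimate that allows summable errors satisfying (T) and replaces solvability by the existence of a least-norm element of the range.

Remark 3.2 shows that a single rotation need not be extremal when (T) fails. We do not know the exact worst case for general tolerances, nor whether Lemma 2.2 has an analogue for relaxed steps.
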